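# A SQUARE-ROOT THRESHOLD FOR HIDDEN MARKOV SURROGATES UNDER NESTED CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Horizonless lookahead replaces a language model by a hidden Markov model (HMM) and conditions it on a nested constraint, with no bound on the length. The result is exact for the HMM. We ask which distributions it can reach when the HMM may be arbitrarily large. For a probabilistic grammar in which every call writes its own pair of brackets, the answer is a sharp threshold. Its distribution is an HMM conditioned on matching brackets if and only if the grammar is subcritical after the expected count of each call is replaced by its square root. For every terminating probabilistic context-free grammar and every Rényi order above one, the infimum of the divergence over HMMs is zero or infinite, and a single cut of the string decides which. Approximation beyond the threshold has a price. For a three-rule grammar of mean depth about $n$, constant error in total variation takes $\Theta(\sqrt n)$ hidden states. If the HMM also has near-optimal likelihood, and its lookahead reweights this grammar with any fixed positive exponent, then $2^{o(n)}$ states give error tending to one, although the mask alone is exact. No result uses a complexity assumption.

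## 1 INTRODUCTION

A decoder that enforces a rule should change the language model only as far as the rule demands. Lookahead methods pursue this by fitting an HMM to the model, the *surrogate*, and weighting each token by the surrogate's chance of still satisfying the rule (Zhang et al., 2024; Scribner et al., 2026). Anonymous (2027) computes this chance over completions of all lengths, for any deterministic context-free rule, at a cost per token that does not grow with the string. That method divides the work in two. The automaton holds the stack, and the HMM holds the probabilities. Its remaining error comes from the surrogate, so one may hope to remove it with a larger HMM.

We show where this hope ends. An HMM must spend probability on closing brackets that the automaton will reject. It therefore pays for each stack symbol twice, once to open it and once to guess how to close it. Consider a model that opens about $n$ random brackets and then closes them. The natural surrogate gives each valid string the *square* of its probability, and its conditional has mean depth below one for every $n$ (Section 2). Fixing the length would cancel the second payment. Summing over lengths does not.

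Other surrogates can undo part of this loss, and we determine how much. Section 3 characterises the grammars that conditioned HMMs approach in Rényi divergence. When each call has its own brackets, the condition is a spectral radius, and it also decides exact equality. Section 4 counts the states needed for the example above. Both sections concern the surrogate's own conditional. Section 5 treats the full decoder on that example, with a fitted surrogate and an exponent. Tab. 1 collects the results.

| target | requirement | answer |
|---|---|---|
| terminating grammar | Rényi divergence of order $r>1$ finite | iff it splits at order $r$ (Thm. 3.1) |
| bracket grammar | importance weights of finite variance | iff $\rho(K_{2/3})<1$ (Thm. 3.2) |
| bracket grammar | exact equality | iff $\rho(K_{1/2})<1$ (Thm. 3.2) |
| mirror grammar $P_n$ | exact at each fixed length | 4 states suffice |
| mirror grammar $P_n$ | constant error, any surrogate | $\Theta(\sqrt n)$ states (Thm. 4.2) |
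| mirror grammar $P_n$ | constant error of the decoder, fitted surrogate, exponent 1 | $2^{\Theta(n)}$ states (Thm. 5.1) |

Table 1: What an HMM surrogate can achieve. $K_s$ is the mean matrix of the grammar with each call's expected count raised to the power $s$, and $\rho$ is the spectral radius.

The closest representation result is the weighted Chomsky–Schützenberger theorem, which obtains every weighted grammar from finite-state weights on a bracket language (Chomsky & Schützenberger, 1963; Droste & Vogler, 2012). Those weights need not be summable over all strings. Theorem 3.2 says when they can be chosen to be, which is what an HMM requires. Earlier work fits a given finite automaton to a grammar in KL divergence (Nederhof, 2005), or bounds the memory needed to match brackets (Hewitt et al., 2020). Such memory bounds do not apply here, since the constraint does the matching. Our exponent $r/(2r-1)$ appears in Lapidoth & Pfister (2016, Thm. 1), in the Rényi divergence between two equal random variables and the nearest product distribution. The necessity half of Theorem 3.2 is that calculation applied to the stack. The converse is that finitely many states meet this bound at all cuts at once.

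## 2 PRELIMINARIES

**The surrogate and the decoder.** An HMM $H$ has $h$ states, an initial distribution, token masses $p(a,z\to z')$ and end masses $p(\mathrm{EOS}\mid z)$. The masses sum to one at each state $z$. We write $H(x)$ for the probability of emitting $x$ and ending. For a language $\alpha$ with $H(\alpha)>0$, the *conditional* and the *lookahead* of a prefix $u$ are

$$H_\alpha(x)=\frac{H(x)\,\mathbf 1[x\in\alpha]}{H(\alpha)},\qquad \beta(u)=H(\alpha\mid u).$$

Given a language model $P$ and an exponent $c>0$, the *decoder* $Q_c$ samples each token from

$$Q_c(a\mid u)\propto P(a\mid u)\,\beta(ua)^c .$$

Call $H$ *faithful* if its next-token probabilities are proportional to those of $P$ on the tokens of positive lookahead. Then $Q_1=H_\alpha$.

Our lower bounds allow end masses of zero. The HMMs in our upper bounds can all be given positive end mass at every state, as Anonymous (2027) assumes.

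**Bracket grammars.** A bracket grammar has finitely many nonterminals, each with a finite Markov chain and a start state. At state $q$ the chain stops with probability $\pi(q)$, or follows an edge $e$ with probability $\pi(e)>0$. An *internal edge* writes one internal token. A *call edge* $\gamma$ is labelled by a nonterminal and owns a pair of brackets. It writes $\langle_\gamma$, runs the chain of its label until that chain stops, and writes $\rangle_\gamma$. One run of a chain, with its nested calls, is a *level*. The output is a level of the start nonterminal $S$, inside root brackets $\langle_0\ \rangle_0$. We assume that every state is reached with positive probability and that the output is finite almost surely.

These are the single-exit recursive Markov chains (Etessami & Yannakakis, 2009) with visible calls. Any terminating probabilistic context-free grammar (PCFG) gives one, by wrapping each occurrence of a nonterminal in a rule in its own brackets. The *Dyck language* $\mathcal D$ consists of the strings $\langle_0\,y\,\rangle_0$, with $y$ well matched over the internal tokens and the other brackets.

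Let $m(\gamma)$ be the expected number of times a single run of its chain takes $\gamma$. For a wrapped PCFG this is the probability of the rule containing $\gamma$. Define

$$K_s(A,B)=\sum_{\gamma\text{ in the chain of }A,\ \text{labelled }B} m(\gamma)^s .$$

$K_1$ is the usual mean matrix, and the grammar is subcritical when $\rho(K_1)<1$ (Booth & Thompson, 1973).

**The mirror grammar.** For $n\ge2$, let $P_n$ be the law of

$$S\to\langle_1S\rangle_1\ \mid\ \langle_2S\rangle_2\ \mid\ \#$$

inside root brackets, with rule probabilities $\frac{1-1/n}2,\frac{1-1/n}2,\frac1n$. Its support is the *mirror language* $\mathcal M$, a fixed deterministic nested-word language. A string of $\mathcal M$ is determined by its *nesting word* $w\in\{1,2\}^d$. Under $P_n$ the depth $d$ is geometric with mean $n-1$, and $w$ is uniform given $d$.

The natural surrogate has four states: start, opening, closing and end. It copies $P_n$ up to $\#$. It then emits $\rangle_1,\rangle_2,\rangle_0$ with probabilities $\frac{1-1/n}2,\frac{1-1/n}2,\frac1n$, and ends after $\rangle_0$. It is faithful, and $H(x)=P_n(x)^2$ on $\mathcal M$. At each fixed length its conditional is exact. Over all lengths its depth is geometric with ratio $(1-1/n)^2/2$, so the mean depth is below one.

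## 3 WHICH GRAMMARS A SURROGATE CAN REACH

**Rényi divergence measures whether an error can be corrected.** For $1<r<\infty$ let $D_r(P\|Q)=\frac1{r-1}\log\sum_xP(x)^rQ(x)^{1-r}$, and let $D_\infty(P\|Q)=\log\sup_x P(x)/Q(x)$. Samples of $Q$ can be corrected to $P$ by rejection when $D_\infty$ is finite. Their importance weights have finite variance when $D_2$ is finite. This matters when conditioned HMMs are used to build proposals (Dang et al., 2026). Throughout, $\theta=1-1/r$.

**An HMM passes little across a cut.** Call a nonnegative function $f$ on strings, or on pairs of strings, *light* if $\sum f(x)\lambda^{|x|}<\infty$ for some $\lambda>1$, where $|x|$ is the total length. Only a hidden state crosses the cut between a prefix and a suffix, so every HMM satisfies $H(uv)\le F(u)G(v)$ for some light $F,G$. We say that $P$ *splits at order $r$* if there are light $F,G,R$ with

$$\boxed{P(uv)\le R(u,v)^{1-\theta}\,\big(F(u)\,G(v)\big)^{\theta}\quad\text{for all }u,v.}\tag{1}$$

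For $r=\infty$ the factor $R$ is absent. The condition involves one cut, and the functions need not come from any machine. For grammars it is the only obstruction.

**Theorem 3.1 (one cut decides).** *Let $P$ be the law of a PCFG that terminates almost surely, let $\alpha\supseteq\operatorname{supp}P$, and let $1<r\le\infty$. If $P$ splits at order $r$, then $\inf_H D_r(P\|H_\alpha)=0$. Otherwise $D_r(P\|H_\alpha)=\infty$ for every HMM $H$.*

The construction cuts a derivation of $x$ into $O(|x|/L)$ contexts and applies equation 1 to each. Every context loses a constant factor, and lightness repays the loss once $L$ is large. *(Proof: App. A.)*

**For bracket grammars the cut carries the stack.** The expected number of levels with pending calls $\sigma=\gamma_1\cdots\gamma_d$ is $g(\sigma)=\prod_i m(\gamma_i)$. The prefix and the suffix each determine $\sigma$. At $r=\infty$, equation 1 therefore asks to divide $g(\sigma)$ between two summable factors, and the best division gives $\sqrt{g(\sigma)}$ to each.

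**Theorem 3.2 (square-root threshold).** *Let $P$ be the law of a bracket grammar, and let $\operatorname{supp}P\subseteq\alpha\subseteq\mathcal D$.*

1. *For $1<r\le\infty$, $P$ splits at order $r$ if and only if $\rho(K_s)<1$, where $s=\frac1{1+\theta}$. This is $\frac r{2r-1}$ for finite $r$.*
2. *Some HMM satisfies $H_\alpha=P$ if and only if $\rho(K_{1/2})<1$.*

The HMM in part 2 remembers a bounded window at the top of the stack, as regular approximations of grammars do (Nederhof, 2000). When it forgets $\gamma$ it multiplies its weight by $m(\gamma)^{-1/2}$. When it closes $\gamma$ without remembering it, it multiplies by $m(\gamma)^{1/2}$. The factors cancel on valid strings and make the invalid ones summable. *(Proof: App. A.)*

**The Dyck walk.** Take $k$ equally likely bracket types. At each step open with probability $p\le\frac12$, and otherwise close. A level has $\mu=p/(1-p)$ children on average, and $K_s=k(\mu/k)^s$. The threshold of order $r$ is $\mu<k^{-\theta}$. With two bracket types, exact equality holds for $\mu<\frac12$ and is impossible from $\frac12$ on. From $\mu=1/\sqrt2$ on, $D_2$ is infinite for every conditioned HMM, although the expected length stays finite until $\mu=1$. At $\mu=1/k$ the weight per token is $1/(k+1)$, in agreement with the entropy $\log(k+1)$ of the Dyck shift (Krieger, 1974).

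**The threshold needs both normalisation and the sum over lengths.** Every bracket grammar has a weighted automaton, with two more states than its chains, whose weight on $\mathcal D$ is exactly $P$ (App. A). Scaling all its transitions by a small constant makes it summable, hence proportional to an HMM. The constant cancels at each exact length, so that HMM conditioned on $\alpha$ and on a length agrees with $P$ conditioned on that length.

## 4 HOW MANY STATES APPROXIMATION TAKES

Total variation can ignore rare deep strings, so enough states always bring it near zero. Counting them takes care. The conditional does not depend on how small $H(\alpha)$ is, and extreme weights can force deep nesting. What a small HMM cannot force is varied nesting.

For $j\ge2$, let $\mathrm{ap}_j(w)$ count the positions of $w$ at which no $j$-th power $y^j$ of a nonempty word begins.

**Theorem 4.1 (deep stacks are periodic).** *Let $H$ be any HMM with $h$ states. Let $w$ be the nesting word of a sample of $H_{\mathcal M}$, or a stack drawn in proportion to its expected number of levels under $H_{\mathcal D}$. Then $\mathbb E\,\mathrm{ap}_j(w)\le4jh^2$ for every $j\ge2$.*

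The hidden states on the two sides of a level form a Markov chain on $h^2$ pairs. If the chain returns to a pair often, then its loops at that pair almost always commute. *(Proof: App. B.)*

A uniform word has few powers, which gives the lower half of a tight bound.

**Theorem 4.2 (states for the mirror grammar).** *Let $\mathcal M\subseteq\alpha\subseteq\mathcal D$. Every HMM with $h$ states satisfies, for every $j\ge2$,*

$$\mathrm{TV}(P_n,H_\alpha)\ \ge\ 1-2^{3-j}-(8j+2)\,h/\sqrt n .$$

*For $0<\delta<1$, some HMM with $O(\sqrt{n\log(2/\delta)})$ states has $\mathrm{TV}(P_n,H_\alpha)\le\delta$. Any fixed error in $(0,1)$ therefore takes $\Theta(\sqrt n)$ states.* (Proof: App. B.)

The dense updates of Anonymous (2027) cost order $h^2$ per token for a fixed automaton. At fixed accuracy on this family, that cost is linear in the typical length.

## 5 FITTED SURROGATES INSIDE THE DECODER

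The surrogate of Theorem 4.2 is built for its conditional alone. In practice the surrogate is fitted by likelihood, it need not be faithful, and its lookahead is tempered by an exponent. The four-state surrogate has log-loss $\mathbb E_{P_n}[-\log_2H(x)]=2n+O(\log n)$. Hence, for any $h\ge4$, an HMM within $o(n)$ of the best loss achievable with $h$ states has loss at most $2n+o(n)$.

**Theorem 5.1 (fitted surrogates need exponentially many states).** *Let the language model be $P_n$, let the constraint be $\mathcal M$, and fix $c>0$. Along any sequence $n\to\infty$ of surrogates with $2^{o(n)}$ states and log-loss at most $2n+o(n)$,*

$$\mathrm{TV}(P_n,Q_c)\to1 .$$

*For fixed $0<\delta<1$, there are surrogates with $2^{O(n)}$ states, log-loss at most $2n+o(n)$, and $\mathrm{TV}(P_n,Q_1)\le\delta$.*

Here the model is always valid, so the true conditional is $P_n$ and the mask alone is exact. A fitted lookahead starts at $2^{-o(n)}$ and falls to about $h2^{-d}$ or less at depth $d$. The proof shows that it cannot fall this far without visibly favouring some tokens over others. *(Proof: App. C.)*

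Anonymous (2027) observes that an untempered surrogate can do worse than the mask, and repairs this with an exponent. On this family no fixed positive exponent is a repair.

## 6 CONCLUSION

Giving the stack to the automaton does not relieve the surrogate of it. For bracket grammars, conditioned HMMs are exact precisely below the square-root threshold. For the mirror grammar, the length returns as $\Theta(\sqrt n)$ hidden states, and a fitted surrogate needs exponentially many. These limits belong to the class of surrogates, so a faster computation of the lookahead cannot move them. Unnormalised weights avoid the threshold, as the automaton of App. A shows, but they give up the convergence guarantee that positive end masses provide.

We leave two questions. For general PCFGs we do not know whether splitting is decidable, or when the infimum in Theorem 3.1 is attained. Theorem 5.1 covers one family, and the error of the fitted decoder on branching grammars such as the Dyck walk is not determined here.

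## A PROOFS FOR SECTION 3

**Two standard facts.** Call a hidden state *live* if it can reach EOS. The one-step matrix on the live states has spectral radius below one, so the weight of live paths decays exponentially with their length.

Next, take a finite automaton with nonnegative weights and total weight $Z\in(0,\infty)$. It equals $Z$ times an HMM with no more states. Delete the states on no accepting path, and let $N(z)$ be the total accepting weight from $z$. Multiply each transition $z\to z'$ by $N(z')/N(z)$, each initial weight by $N(z)/Z$, and each final weight by $1/N(z)$.

Before this rescaling we may add a small final weight to every remaining state, which makes all end masses positive. No string loses weight, and $Z$ changes arbitrarily little. If $\rangle_0$ leads only to a dedicated end state, whose final weight we leave alone, the weights on $\mathcal D$ do not change at all.

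### Proof of Theorem 3.1

We have $D_r(P\|H_\alpha)=D_r(P\|H)+\log H(\alpha)$. Moreover, $D_r(P\|H)$ is finite exactly when

$$P\le R_0^{1-\theta}(CH)^\theta\quad\text{for a constant }C\text{ and a summable }R_0.\tag{2}$$

For finite $r$ one takes $R_0=P^rH^{1-r}$.

**Finite divergence implies splitting.** Let $F_0(u)$ be the probability that $H$ emits the prefix $u$ and is then in a live state. Let $G_0(v)$ be the sum over states of the probability of emitting $v$ and ending. Both are light, and $H(uv)\le F_0(u)G_0(v)$. For $\lambda>1$ close to one, the functions

$$F(u)=CF_0(u)\lambda^{|u|},\qquad G(v)=G_0(v)\lambda^{|v|},\qquad R(u,v)=R_0(uv)\lambda^{-(r-1)|uv|}$$

are light, with $R$ omitted for $r=\infty$. Since $(r-1)(1-\theta)=\theta$, equation 2 gives equation 1.

**Splitting bounds every context.** The case where $P$ is concentrated on the empty string is trivial. Otherwise $P$ conditioned on nonempty strings is the law of a PCFG in Chomsky normal form (Abney et al., 1999). Remove its useless nonterminals. A *context* is a derivation tree $A\Rightarrow^*uBv$ with one unexpanded leaf $B$, possibly the trivial tree. Let $\phi(u,v)$ be the total weight of the contexts with yield $(u,v)$, over all $A$ and $B$.

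For each $A$ and $B$, fix trees $S\Rightarrow^*u_AAv_A$ and $B\Rightarrow^*y_B$ of positive weight. Inserting a context between them is injective. So, for a constant $C$,

$$\phi(u,v)\le C\sum_{A,B}P(u_Auy_B\cdot vv_A).$$

Apply equation 1 at the dot. Attaching fixed words to the argument of a light function keeps it light, and so do finite sums and constant factors. Hence there are light $R',F'$ with

$$\phi(u,v)\le R'(u,v)^{1-\theta}\big(F'(u)F'(v)\big)^\theta .$$

Enlarge $F'$ so that it is at least one on single tokens. Fix $\lambda>1$ and $M\ge1$ such that $\sum R'(u,v)\lambda^{|uv|}$ and $\sum F'(y)\lambda^{|y|}$ are at most $M$.

**A derivation is a few short contexts.** Fix $L$ with $\lambda^L>4(2M)^5$. In a nonempty string $x$, mark the $t=\lceil|x|/L\rceil$ positions $1,L+1,2L+1,\dots$. In any derivation of $x$, the paths from the root to the marked tokens branch at $t-1$ nodes. Remove the rules at these nodes and the $t$ rules that emit marked tokens. There remain $2t-1$ contexts. Their yields $u_i,v_i$ contain no marked position, so each is shorter than $L$.

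This cuts $x$ into $5t-2$ pieces, namely the $u_i$, the $v_i$ and the marked tokens. Their order is fixed by the shape of a binary tree with $t$ leaves, and there are at most $4^t$ shapes. The shape, the contexts and the marked tokens determine the derivation, and the removed rules have weight at most one. By Hölder's inequality,

$$P(x)\le\sum_{\text{shapes, cuts}}\prod_i\phi(u_i,v_i)\le R_0(x)^{1-\theta}E(x)^\theta,$$

where $R_0(x)$ is the same sum of $\prod_iR'(u_i,v_i)$, and $E(x)$ is the same sum of $\prod_iF'(u_i)F'(v_i)$. The strings of length $n$ contribute at most $\lambda^{-n}(4M^3)^t$ to $\sum R_0$. By the choice of $L$, $R_0$ is summable.

Let $H$ write independent pieces. In each round it writes a word $y$ with $|y|\le L$ with probability $F'(y)\lambda^{|y|}/(2M)$. It stops with the remaining probability, which is at least $\frac12$. After empty pieces are skipped this is an HMM, whose state is the rest of the current piece. Counting only the runs with $5t-2$ pieces,

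$$E(x)\le2\lambda^{-|x|}\big(4(2M)^5\big)^t H(x)\le C'H(x).$$

The empty string has $H$-probability at least $\frac12$, so equation 2 holds.

**Finite divergence can be made small.** In equation 2, replace both $R_0$ and $CH$ by $P$ on the strings of length at most $N$. Call the results $R_N$ and $A_N$. The inequality still holds, both totals tend to one as $N\to\infty$, and $A_N$ is computed by a finite weighted automaton. Its normalisation $H_N$ satisfies

$$D_r(P\|H_N)\le\log\sum A_N+\frac1{r-1}\log\sum R_N\longrightarrow0,$$

with the second term absent for $r=\infty$. Conditioning on $\alpha$ does not increase the divergence. ∎

### Proof of Theorem 3.2, part 1

We have $\sum_{|\sigma|=d}g(\sigma)^s=(K_s^d\mathbf 1)(S)$, and every nonterminal is reachable from $S$. So $\rho(K_s)<1$ if and only if $\sum_\sigma g(\sigma)^s<\infty$.

Let $U_\sigma$ be the set of prefixes whose unmatched brackets are $\langle_0$ and the opening brackets of $\sigma$. Let $V_\sigma$ be the set of suffixes whose unmatched brackets close exactly these. The sets $U_\sigma$ are pairwise disjoint, and so are the sets $V_\sigma$.

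**Necessity.** Suppose equation 1 holds. Let $F_\sigma,G_\sigma,R_\sigma$ be the sums of $F,G,R$ over $U_\sigma$, $V_\sigma$ and $U_\sigma\times V_\sigma$. Each level with stack $\sigma$ supplies a cut just after its opening bracket. By Hölder's inequality,

$$g(\sigma)\le\sum_{u\in U_\sigma,\,v\in V_\sigma}P(uv)\le R_\sigma^{1-\theta}F_\sigma^\theta G_\sigma^\theta .$$

The three exponents sum to $1/s$. Hence $g(\sigma)^s\le R_\sigma+F_\sigma+G_\sigma$, which is summable.

**Levels have exponential moments.** Suppose now that $\rho(K_s)<1$. Since $s<1$, also $\sum g(\sigma)<\infty$, so $\rho(K_1)<1$. For a run of the chain of $A$, multiply a factor $\lambda$ for each internal edge and a factor $\lambda^2y_B$ for each call labelled $B$. Let $\Psi_A(\lambda,y)$ be the expectation. The chain is finite and stops almost surely, so $\Psi$ is smooth near $(1,\mathbf 1)$. There its value is $\mathbf 1$ and its Jacobian in $y$ is $K_1$.

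Put $v=(I-K_1)^{-1}\mathbf 1$. For small $\eta>0$ we have $\Psi(\lambda,\mathbf 1+\eta v)<\mathbf 1+\eta v$ at $\lambda=1$, and hence at some $\lambda>1$. Induction on the nesting depth and monotone convergence give $\mathbb E\lambda^{\text{length}}\le1+\eta v_A$ for a level of $A$. Every state is reached with positive probability, so the rest of a level has an exponential moment from every state.

**Sufficiency.** For $u\in U_\sigma$, let $P(u\,\cdot)$ be its prefix probability. For $v\in V_\sigma$, let $G_0(v)$ be the probability of writing $v$ from state $q$ with stack $\sigma$, summed over the states $q$ of the current chain. Then $P(uv)\le P(u\,\cdot)G_0(v)$. For the stacks that occur, set

$$F(u)=P(u\,\cdot)\,g(\sigma)^{s-1},\qquad G(v)=G_0(v)\,g(\sigma)^{s},\qquad R(u,v)=P(u\,\cdot)\,G_0(v)\,g(\sigma)^{s-1}.$$

In equation 1 the exponent of $g(\sigma)$ is $(s-1)(1-\theta)+(2s-1)\theta=0$, so the inequality holds.

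For lightness, weight every token by $\lambda$. The sum of $P(u\,\cdot)\lambda^{|u|}$ over $U_\sigma$ factors over the pending levels. The factor leading to the call $\gamma$ tends to $m(\gamma)$ as $\lambda\downarrow1$, by dominated convergence, and the factor of the innermost level stays bounded. The sum over $V_\sigma$ factors too, and the factor for finishing a level tends to one. So for every $\eta>0$ there are $\lambda>1$ and $C$ with

$$\sum_{u\in U_\sigma}P(u\,\cdot)\lambda^{|u|}\le C(1+\eta)^{|\sigma|}g(\sigma),\qquad \sum_{v\in V_\sigma}G_0(v)\lambda^{|v|}\le C(1+\eta)^{|\sigma|}.$$

The weighted sums of $F,G,R$ are thus at most a constant times $\sum_\sigma(1+\eta)^{2|\sigma|}g(\sigma)^s$. This is finite when $(1+\eta)^2\rho(K_s)<1$.

It remains to cover the cuts with an empty side. Let $F$ and $G$ equal one on the empty string and $P$ on complete strings, and let $R=P$ at these cuts. Since $P$ is light, all three functions stay light. ∎

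### Proof of Theorem 3.2, part 2

If $H_\alpha=P$ then $D_\infty=0$, and Theorem 3.1 with part 1 gives $\rho(K_{1/2})<1$. Suppose conversely that $\rho(K_{1/2})<1$.

**The base automaton.** Its states are those of all the chains, a start state and an end state. Its transitions are as follows.

- $\langle_0$ leads from the start state to the start of the chain of $S$, with weight one.
- An internal edge keeps its token and its probability.
- $\langle_\gamma$ leads from the source of $\gamma$ to the start of the called chain, with weight $\pi(\gamma)$.
- $\rangle_\gamma$ leads from any state $q$ of the called chain to the target of $\gamma$, with weight $\pi(q)$.
- $\rangle_0$ leads from any state $q$ of the chain of $S$ to the end state, with weight $\pi(q)$.

On a well-matched stretch, its paths are exactly the executions of the grammar, with the same weights. Its weight on $\mathcal D$ is therefore $P$.

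**The window.** Add to the state a list of at most $\ell$ call edges, initially empty. Reading $\langle_\gamma$ appends $\gamma$. If the list overflows, its oldest entry $\gamma'$ is dropped and the weight is multiplied by $m(\gamma')^{-1/2}$. We then call that opening bracket *lost*, and charge the factor to it.

When the list is nonempty, $\rangle_\gamma$ is allowed only if $\gamma$ is the last entry, which it removes. When the list is empty, $\rangle_\gamma$ is *unchecked* and multiplies the weight by $m(\gamma)^{1/2}$. The token $\rangle_0$ requires an empty list.

On a string of $\mathcal D$ the list is always the top part of the true stack. The unchecked brackets are exactly the partners of the lost ones, so the factors cancel and the weight is still $P$.

**The total weight is finite.** Take any accepting path, on a valid or invalid string, and mark its lost and unchecked brackets. The list ends empty, so each unmarked opening bracket other than the root is removed by a matching closing bracket. No mark lies between the two. A lost bracket there would have forced the older entry out first, and an unchecked bracket needs an empty list. Hence the stretch between consecutive marks is well matched, and is an execution of the grammar within one level.

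Given a mark, we bound the total weight of the following stretch together with the next mark. Let $N(\gamma,\gamma')=1$ if $\gamma'$ lies in the chain called by $\gamma$, and $0$ otherwise. Below, $C$ does not depend on $\ell$.

- *Lost $\gamma$, then lost $\gamma'$.* The stretch begins at the start of a chain and leads to the call $\gamma'$. The weight is at most $N(\gamma,\gamma')\,m(\gamma')\,m(\gamma')^{-1/2}$.
- *Unchecked $\gamma$, then unchecked $\gamma'$.* The stretch finishes a level, which has probability at most one. The weight is at most $N(\gamma',\gamma)\,m(\gamma')^{1/2}$.
- *Unchecked, then lost.* The expected number of uses of an edge is finite from every state. The weight is at most $C$.
- *Lost $\gamma$, then unchecked.* The list is empty at the second mark, so $\gamma$ was dropped within the stretch. The stretch is thus a complete level that reaches $\ell$ nested calls. The weight is at most $C\delta_\ell$, where $\delta_\ell$ is the largest probability of such a level. Levels are finite almost surely, so $\delta_\ell\to0$.

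Let $\Delta=\operatorname{diag}(\sqrt{m(\gamma)})$ and let $\mathbb J$ be the all-ones matrix. The steps between marks are dominated by

$$\begin{pmatrix}N\Delta& C\delta_\ell\,\mathbb J\\ C\,\mathbb J& N^{\top}\Delta\end{pmatrix}.$$

Write $N\Delta=XY$, with $X(\gamma,A)=\mathbf 1[\gamma\text{ calls }A]$ and $Y(A,\gamma)=\mathbf 1[\gamma\text{ lies in the chain of }A]\sqrt{m(\gamma)}$. Then $YX=K_{1/2}$. Also $(N^\top\Delta)^\top=\Delta N$ is similar to $N\Delta$. Both diagonal blocks therefore have spectral radius $\rho(K_{1/2})<1$.

At $\delta_\ell=0$ the matrix is block triangular. By continuity its spectral radius is below one for large $\ell$. The first and last stretches have bounded weight, so the sum over all accepting paths is finite. Normalising gives an HMM proportional to $P$ on $\mathcal D$, and so $H_\alpha=P$. ∎

## B PROOFS FOR SECTION 4

### Proof of Theorem 4.1

Keep only the live states. In both cases the law of $w=w_1\cdots w_d$ is proportional to

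$$\mathbf a^\top\mathbf A_w\mathbf X\,\mathbf B_w\mathbf b,\qquad \mathbf A_w=\mathbf A_{w_1}\cdots\mathbf A_{w_d},\quad \mathbf B_w=\mathbf B_{w_d}\cdots\mathbf B_{w_1},$$

where the nonnegative vectors $\mathbf a,\mathbf b$ account for the two ends of the string. For $\mathcal M$, the matrices $\mathbf A_\gamma,\mathbf X,\mathbf B_\gamma$ hold the masses of $\langle_\gamma$, $\#$ and $\rangle_\gamma$. For $\mathcal D$, we take $\mathbf X=I$, and $\mathbf A_\gamma$ and $\mathbf B_\gamma$ hold the masses of a well-matched block followed by $\langle_\gamma$ and by $\rangle_\gamma$. The latter are the summaries of Anonymous (2027). The sums $\sum_w\mathbf A_w$ and $\sum_w\mathbf B_w$ count each live path at most once, so both are finite.

**A chain on pairs.** Let $\mathbf J=\sum_w\mathbf A_w\mathbf X\mathbf B_w$, so that $\mathbf J=\mathbf X+\sum_\gamma\mathbf A_\gamma\mathbf J\mathbf B_\gamma$. Define a Markov chain on the pairs with $\mathbf J(z,z')>0$. It starts at $(z,z')$ with probability proportional to $\mathbf a(z)\mathbf J(z,z')\mathbf b(z')$. It stops with probability $\mathbf X(z,z')/\mathbf J(z,z')$. It writes $\gamma$ and moves to $(y,y')$ with probability

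$$\mathbf A_\gamma(z,y)\,\mathbf J(y,y')\,\mathbf B_\gamma(y',z')\,/\,\mathbf J(z,z').$$

The factors $\mathbf J$ telescope. So the chain stops almost surely from every pair, and its output has the law of $w$.

Fix a pair. The probability of writing $w$ from it and being back at it is $M(w)=\mathbf A_w(z,z)\mathbf B_w(z',z')$. By Cauchy–Schwarz,

$$\sum_w\sqrt{M(w)}<\infty.\tag{3}$$

**Frequent loops commute.** Let $\kappa<1$ be the probability of returning to the pair, and suppose $\kappa>0$. A *loop* is the word written up to the first return, conditioned on returning. Let $\varphi$ be the probability that two independent loops do not commute.

Let $\nu_t$ be the law of the concatenation of $2t$ independent loops. Then $M\ge\kappa^{2t}\nu_t$. Group the loops into $t$ consecutive pairs, and reveal each pair without its order. If $N$ of the pairs do not commute, the concatenation is then uniform on $2^N$ distinct words. Jensen's inequality, used twice, gives

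$$\sum_w\sqrt{M(w)}\ \ge\ \kappa^t\sum_w\sqrt{\nu_t(w)}\ \ge\ \kappa^t\,\mathbb E\,2^{N/2}\ \ge\ \big(\kappa\,2^{\varphi/2}\big)^t .$$

This holds for all $t$, so equation 3 forces $\varphi\le2\log_2(1/\kappa)$. Since $\kappa\ln(1/\kappa)\le1-\kappa$, we get $\kappa\varphi\le3(1-\kappa)$.

**Counting positions.** Two nonempty words commute exactly when they have the same primitive root (Lyndon & Schützenberger, 1962). Suppose a visit to the pair is followed by $j$ returns, and consecutive loops commute. Then a $j$-th power begins at that visit. This fails with probability at most

$$(1-\kappa^j)+\kappa^j(j-1)\varphi\le4j(1-\kappa),$$

and the same bound is trivial for $\kappa=0$. The expected number of visits is at most $1/(1-\kappa)$. Each of the at most $h^2$ pairs therefore contributes at most $4j$ to $\mathbb E\,\mathrm{ap}_j(w)$. ∎

### Proof of Theorem 4.2

**Lower bound.** If $H(\mathcal M)=0$ the distance is one. Otherwise $H_{\mathcal M}\ge H_\alpha$ on the support of $P_n$, so it suffices to treat $\alpha=\mathcal M$. Let $t=\lceil h\sqrt n\rceil$, and consider the event $\mathrm{ap}_j(w)\ge t/2$. By Theorem 4.1 and Markov's inequality, its probability under $H_{\mathcal M}$ is at most $8jh/\sqrt n$.

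Under $P_n$, the depth is below $t$ with probability at most $t/n\le2h/\sqrt n$. Given the depth, a $j$-th power begins at a given position with probability at most $\sum_{i\ge1}2^{-i(j-1)}\le2^{2-j}$. So powers begin at more than half the positions with probability at most $2^{3-j}$. The event has probability at least $1-2^{3-j}-2h/\sqrt n$, and subtracting gives the bound.

**Upper bound.** We use two coprime counters, the usual device for forcing quadratically long runs of a one-counter system (Chistikov et al., 2016). Let $k=\lceil\sqrt{n\ln(2/\delta)}\rceil$ and $0<\eta<\frac12$. Besides start and end, the automaton has opening states modulo $k$ and closing states modulo $k+1$.

The token $\langle_0$ enters opening state $0$. Each of $\langle_1,\langle_2$ increments the opening state, with weight $\eta/2$. Each of $\rangle_1,\rangle_2$ decrements the closing state, with weight $\eta$. The token $\rangle_0$ leads from closing state $0$ to the end. The token $\#$ leads from opening state $i$ to closing state $i'$ with weight $\eta^{-2e}P_n(d=e)$. Here $e\in[0,k(k+1))$ is the integer congruent to $i$ modulo $k$ and to $i'$ modulo $k+1$.

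The total weight is finite, so this is proportional to an HMM with $2k+3$ states. The strings of $\mathcal D$ that it accepts lie in $\mathcal M$. Depth $d$ has total weight $\eta^{2(d-e)}P_n(d=e)$, where $e=d\bmod k(k+1)$, spread uniformly over the nesting words. As $\eta\to0$, the conditional tends to $P_n$ conditioned on $d<k(k+1)$. That law is within $\exp(-k^2/n)\le\delta/2$ of $P_n$. ∎

## C PROOF OF THEOREM 5.1

Let $u_w=\langle_0\langle_{w_1}\cdots\langle_{w_d}$. Distinct words $w$ of one length have disjoint sets of completions. A lookahead is at most the sum over hidden states of the probability of a completion. Hence

$$\sum_{|w|=d}\beta(u_w)\le h,\qquad\sum_{|w|=d}\beta(u_w\#)\le h.\tag{4}$$

All these lookaheads are positive, because the loss is finite. From now on $w$ is an infinite uniform sequence, $u_i$ is the prefix given by its first $i$ letters, $\beta_i=\beta(u_i)$ and $e_i=H(\#\mid u_i)$.

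**What a good fit implies.** Let $\mathcal L(d)$ be the expected loss given depth $d$. The two opening brackets after $u_i$ share mass at most $1-e_i$, so they cost at least $1+e_i$ bits on average. By equation 4 and Jensen's inequality, the part after $\#$ costs at least $d-\log_2h$ bits on average. Thus

$$\mathcal L(d)-2d+\log_2h\ \ge\ \sum_{i<d}\mathbb E\,e_i\ \ge\ 0 .$$

By hypothesis, the mean of the left side under $P_n$ is at most some $\Delta=o(n)$, and we may take $\Delta\ge1$. Fix $0<\delta<\frac14$ and put $N=\lfloor\delta n\rfloor$. Since $P_n(d\ge N)\ge1-\delta$,

$$\sum_{i<N}\mathbb E\,e_i\le2\Delta.\tag{5}$$

For large $n$, the depths below $\sqrt{n\Delta}$ have total probability at least $\frac12\sqrt{\Delta/n}$. One of them therefore has $\mathcal L(d)\le4\sqrt{n\Delta}$. Some string of $\mathcal M$ then has $H$-probability at least $2^{-4\sqrt{n\Delta}}$, so

$$\beta_0\ge2^{-o(n)}.\tag{6}$$

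**The decoder's likelihood ratio.** At step $i$, let $b_1,b_2,b_\#$ be the lookaheads after the three allowed tokens, and let $b=\max(b_1,b_2)$. Define

$$y_i=\frac{b_\#}{b},\qquad \xi_i=\frac{|b_1^c-b_2^c|}{b_1^c+b_2^c},\qquad \tau_i=\frac{2\beta_{i+1}^c}{b_1^c+b_2^c},\qquad T=\prod_{i<N}\tau_i .$$

Given the past, $\tau_i$ equals $1\pm\xi_i$ with equal probabilities. Let $\Lambda$ be the ratio of the probabilities of the prefix $u_N$ under $Q_c$ and under $P_n$. Step $i$ contributes a factor at most $\tau_i/(1-\frac1n+\frac{y_i^c}n)$. Since $(1-1/n)^{-N}\le2$,

$$\Lambda\le\frac{2T}{\prod_{i<N}(1+y_i^c/n)}.\tag{7}$$

We have $\mathbb E\,T=1$. Also $\frac12(\sqrt{1+\xi}+\sqrt{1-\xi})\le\exp(-\xi^2/8)$, so $\mathbb E\big[\sqrt T\exp(\sum\xi_i^2/8)\big]\le1$. By equations 4 and 5 and Markov's inequality, with probability at least $1-4\delta$ all of the following hold:

$$T\le\frac1\delta,\qquad \sqrt T\exp\Big(\sum_{i<N}\frac{\xi_i^2}8\Big)\le\frac1\delta,\qquad \beta_N\le\frac{h2^{-N}}\delta,\qquad\sum_{i<N}e_i\le\frac{2\Delta}\delta.\tag{8}$$

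**On this event the ratio is small.** Suppose that equation 8 holds and $\Lambda>\delta$. Constants may now depend on $c$ and $\delta$. Equation 7 gives $T>\delta/2$ and $\sum y_i^c\le2n/\delta^2$. The second bound in equation 8 then gives $\sum\xi_i^2=O(1)$, so $\sum\xi_i=O(\sqrt n)$.

Only three tokens can follow $u_i$ in $\mathcal M$, so $\beta_i\le b\,(1+e_iy_i)$. By definition, $(b/\beta_{i+1})^c=(1+\xi_i)/\tau_i$. Multiplying over the steps,

$$\ln\frac{\beta_0}{\beta_N}\le\sum_{i<N}\ln(1+e_iy_i)+\frac1c\Big(\sum_{i<N}\xi_i-\ln T\Big).$$

The last term is $O(\sqrt n)$. Put $\omega=c/(1+c)$, so that $\omega=c(1-\omega)$. The inequality $\ln(1+x)\le x^\omega/\omega$ and Hölder's inequality bound the first sum by

$$\frac1\omega\Big(\sum e_i\Big)^{\omega}\Big(\sum y_i^c\Big)^{1-\omega}=o(n).$$

But equations 6 and 8, with $h=2^{o(n)}$, give $\ln(\beta_0/\beta_N)\ge N\ln2-o(n)$. For large $n$ this is a contradiction.

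Hence $\Lambda\le\delta$ for at least a fraction $1-4\delta$ of the prefixes $u_N$. The output begins with one of them with probability at least $(1-\delta)(1-4\delta)$ under $P_n$, and at most $\delta$ under $Q_c$. So $\mathrm{TV}(P_n,Q_c)\ge1-6\delta$ for large $n$. Since $\delta$ was arbitrary, the distance tends to one.

**Exponentially many states suffice.** Let the surrogate store the nesting word, and copy $P_n$ exactly, while the depth is at most $n\ln(2/\delta)$. On overflow it continues as the four-state surrogate. It has $2^{O(n)}$ states, and its loss is at most that of the four-state surrogate. It is faithful, so $Q_1=H_{\mathcal M}$. On strings without overflow $H_{\mathcal M}\ge H=P_n$, and these strings have $P_n$-probability at least $1-\delta/2$. Hence $\mathrm{TV}(P_n,Q_1)\le\delta/2$.

To make all end masses positive, multiply every token mass by $1-\eta$ and give the remainder to EOS. The surrogate stays faithful, and its loss and conditional converge to the previous ones as $\eta\to0$. ∎
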